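# The Worst-Case Audience Needed for Misinformation Regulation under Platform Competition Is Ackermannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dominant platform that restricts a deceitful news source risks losing the source, and some users, to an unregulated rival. One expects a large enough platform to be safe, because the source would give up too much audience by leaving. This article determines how large is enough, in the worst case over all networks, in the model of Sasaki and Langbort. If the rival's social interaction quality is at most that of the dominant platform, a finite audience guarantees that any regulation can be enforced. This audience depends only on the model parameters and the number $s$ of the source's direct followers. If the rival's quality is higher, no audience suffices once $s$ exceeds a constant. If it is strictly lower, the audience needed to enforce a given positive limit on deceit grows with $s$ polynomially, exponentially, as a tower, or at a higher level of the Ackermann hierarchy, and we identify the exact level. For fixed $s$ and a fixed quality ratio in $(0,1]$, the quality that guarantees strict regulation on all networks of audience at least $R$ is $\Theta(p^{\alpha(R)})$. Here $p$ is the diffusiveness of news and $\alpha$ is the inverse Ackermann function. The exponent doubles when the rival's quality is zero.

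## I. Introduction

Communities that are sanctioned on a mainstream platform sometimes regroup on a more permissive one [1]. This possibility limits what content moderation can achieve. Sasaki and Langbort [2], [3] quantified the limit with a model in which a persuasive news source either obeys a dominant platform or leaves for a rival, taking some users along. They analyzed the strictest effective regulation on lines, star chains, regular trees and stochastic block models.

One of their findings is that distant users protect the dominant platform. On an infinite regular tree with sufficiently diffusive news, only finitely many users follow the source to an inferior rival, while the audience it abandons is infinite. The source then accepts any regulation [2, Prop. 8].

The aim of this article is to find out whether size alone gives such protection. Is there an audience beyond which a platform can regulate a source with $s$ direct followers, *whatever the network looks like*? If so, how large is it?

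The closest general tool is Morris's argument for coordination games [4]. When users gain only from their friends and the rival is inferior, every departure reduces the number of edges between the two platforms. A source with $s$ followers then takes at most $s$ users. The same potential gives bounds on monotone dynamic monopolies [5], [6]. It fails in the model of [2], where users also value news, and news decays with the distance to the source *inside the rival platform*. A user near the source who leaves late can have many friends, and also shortens the paths of those who left earlier. We show that these effects can be nested recursively.

Our upper bounds use a lexicographically decreasing vector of edge counts. Such sequences are known to have Ackermannian length in general [7]. The recursion in our lower bounds resembles the computation of Ackermann's function by Petri nets [8] and the coin game of [9]. The work here is to show that platform adoption realizes this growth, and to find its exact level. Moderation under competition is also studied in [10], in a different model.

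This article goes beyond the network-specific conditions of [2] in three ways. Let $q$ be the ratio of the rival's interaction quality to the dominant platform's.

1. A large audience guarantees strict regulation for every $s$ if and only if $q\le1$.
2. For $q<1$ and any positive limit on deceit, we determine the Ackermann level of the critical audience and of the largest exodus.
3. For fixed $q\le 1$ and $s$, we determine up to constant factors the interaction quality that guarantees strict regulation at a given audience. For $0<q\le1$, series-parallel networks are already as bad as arbitrary ones, while trees are far more favorable.

We first recall the model and then establish the results for arbitrary networks. Next we discuss the assumptions and compare several network classes. The lemmata are proved in the Appendices.

## II. Model

### A. News information from sender

The model is that of [2], which builds on Bayesian persuasion [11]. Fix $0<\mu<c<1/2$. The world state is $1$ with probability $\mu$ and $0$ otherwise. The sender $S$ always reports $1$ in state $1$, and reports $1$ with probability $\beta$ in state $0$. A user earns $1-c$ for correctly guessing $1$ and $c$ for correctly guessing $0$. The sender earns one unit for each user who guesses $1$.

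Users follow the report when $\beta\le\beta':=\mu(1-c)/((1-\mu)c)$. Otherwise the sender earns nothing, so we take $\beta\in[0,\beta']$. Receiving the report is worth $\mu(1-c)-(1-\mu)c\beta$ to a user. Each receiver is worth $\mu+(1-\mu)\beta\in[\mu,\mu/c]$ to the sender.

### B. Social interaction and platform adoption

A *network* $G$ is a finite connected simple graph on $S$ and at least one user. Neighbors are friends, and the friends of $S$ are its *followers*. Let $\mathcal G_s$ be the set of networks with at most $s$ followers.

Each friend on the same platform, including $S$, is worth $b_{\mathbf A}>0$ on the dominant platform $\mathbf A$ and $b_{\mathbf B}\ge0$ on the rival $\mathbf B$. A user at distance $k$ from $S$ within the sender's platform receives the report with probability $p^k$, where $0<p<1$. Users on the other platform receive nothing. Put
$$
q=\frac{b_{\mathbf B}}{b_{\mathbf A}},\qquad g=g(\beta)=\frac{\mu(1-c)-(1-\mu)c\beta}{b_{\mathbf A}} .
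$$

Suppose the sender moves to $\mathbf B$. All users start on $\mathbf A$ and repeatedly play simultaneous best responses, with ties resolved for $\mathbf B$ as in [2]. Let $X\ni S$ be the set currently on $\mathbf B$. A user $i$ with $m$ friends in $X$ and $a$ friends outside $X$ switches exactly when $m\ge1$ and
$$
a\le qm+gp^k, \tag{1}
$$
where $k$ is the distance from $S$ to $i$ in $G[X\cup\{i\}]$. We call the addition of one such user to $X$ a *move of level $k$*.

Condition (1) only becomes easier as $X$ grows. Thus nobody returns to $\mathbf A$, and the process can be carried out one move at a time. Every sequence of moves from $\{S\}$ stays inside the equilibrium set, which we denote by $X_\beta$. This set shrinks as $\beta$ increases.

**Definition 1.** *The audience of $G$ is $R(G)=\sum_{i\ne S}p^{\operatorname{dist}(S,i)}$. For a connected set $X\ni S$, we write $R(X)=R(G[X])$.*

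The sender's utilities on the two platforms are
$$
U_{\mathbf A}(\beta)=(\mu+(1-\mu)\beta)R(G),\qquad U_{\mathbf B}(\beta)=(\mu+(1-\mu)\beta)R(X_\beta).
$$
Let $U^*_{\mathbf B}=\sup_\beta U_{\mathbf B}(\beta)$. The strictest effective regulation is the smallest cap on $\beta$ that keeps the sender on $\mathbf A$:
$$
\rho_{SE}(G)=\min\{\rho\in[0,\beta']:U_{\mathbf A}(\rho)\ge U_{\mathbf B}^*\}.
$$
This is [2, Prop. 2], with the value $\beta'$ meaning that no effective regulation exists.

**Proposition 1.** *Let $\rho\in[0,\beta']$.*

1. *If $X_\rho$ contains every user, then $\rho_{SE}\ge\rho$.*
2. *If $\rho_{SE}\ge\rho$ and $\rho_{SE}>0$, then $R(G)\le R(X_\rho)/c$.*

*Proof.* In case 1, $U^*_{\mathbf B}\ge U_{\mathbf B}(\rho)=U_{\mathbf A}(\rho)$.

For case 2, note that $X_\beta$ is a left-continuous step function of $\beta$, since (1) is a weak inequality. Hence some $\beta$ attains $U^*_{\mathbf B}$. We have $U_{\mathbf A}(\beta)\ge U_{\mathbf B}(\beta)=U_{\mathbf A}(\rho_{SE})$, so $\beta\ge\rho$ and $X_\beta\subseteq X_\rho$. Therefore $\mu R(G)\le U_{\mathbf B}(\beta)\le(\mu/c)R(X_\rho)$. ∎

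### C. Networks that migrate entirely

We build examples by the following procedure. Start with $S$ holding $s$ *stubs*, which are permits for future edges. Add users one at a time. A new user is joined to $m\ge1$ distinct existing vertices, each of which spends a stub. If the new user is within distance $k$ of $S$, it may receive up to $\lfloor qm+gp^k\rfloor$ stubs. Stop at any time and discard the unused stubs.

By (1), the order of creation is a sequence of moves in the resulting network. Hence every user migrates.

A *$k$-stub* is a stub whose holder is currently within distance $k-1$ of $S$. It is also a $k'$-stub for every $k'\ge k$.

## III. Critical Audience for Effective Regulation

### A. Existence

**Proposition 2.**

1. *If $b_{\mathbf B}\le b_{\mathbf A}$, then for every $s$ there is a finite $R_0$ such that every $G\in\mathcal G_s$ with $R(G)>R_0$ has $\rho_{SE}=0$.*
2. *If $b_{\mathbf B}>b_{\mathbf A}$ and $s\ge1+\lceil1/(q-1)\rceil$, then $\mathcal G_s$ contains networks of arbitrarily large audience with no effective regulation.*

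*Proof.* For part 1, Lemmata 3 and 4 bound $R(X_0)$ uniformly over $\mathcal G_s$. Apply Proposition 1 with $\rho=0$.

For part 2, take $\beta=\beta'$, so $g=0$. Spend all but one of the sender's stubs on users holding one stub each. Given $x\ge1/(q-1)$ such users, a new user joined to all of them receives $\lfloor qx\rfloor\ge x+1$ stubs. These create $x+1$ users holding one stub each. Repeat until $x$ is as large as desired. Then spend the sender's last stub on a user who is also joined to all $x$ of them. The audience is at least $p^2x$, and $\rho_{SE}=\beta'$ by Proposition 1. ∎

### B. Growth with the number of followers

Write $f^{(n)}$ for the $n$th iterate of $f$. The Ackermann hierarchy and its inverse are
$$
H_0(x)=2x,\qquad H_{j+1}(x)=H_j^{(x)}(1),\qquad \alpha(R)=\min\{j:H_j(3)\ge R\}.
$$
Thus $H_1(x)=2^x$, and $H_2(x)$ is a tower of $x$ twos.

For $q\le1$, let
$$
r_k=\lfloor q+gp^k\rfloor,\qquad K=\#\{k\ge1:r_k\ge2\}.
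$$
A user at distance $k$ with one friend on $\mathbf B$ is willing to leave $r_k$ friends behind. So $K$ is the last distance at which a migration along a tree can branch.

**Definition 2.** *Let $\delta=1$ if $q>0$ and $\delta=2$ if $q=0$. Put $\kappa=0$ if $K=0$. Otherwise write $r=r_K$ and put*
$$
\kappa=\begin{cases}K-1&\text{if }qr>1,\\ K-3&\text{if }q=0\text{ and }r=2,\\ K-2&\text{otherwise.}\end{cases}
$$
*The rank of the parameters is $\ell=\max\{0,\lceil\kappa/\delta\rceil\}$.*

For a regulation $\rho$, the *critical audience* and the *largest exodus* are
$$
R^*(s)=\sup\{R(G):G\in\mathcal G_s,\ \rho_{SE}(G)\ge\rho\},\qquad E^*(s)=\sup_{G\in\mathcal G_s}|X_\rho\setminus\{S\}|.
$$

**Proposition 3.** *Let $0\le b_{\mathbf B}<b_{\mathbf A}$ and $0<\rho<\beta'$, and let $\ell$ be the rank for $g=g(\rho)$. There is an integer $C$ such that, for all large $s$, both $R^*(s)$ and $E^*(s)$ lie*

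1. *between $ps$ and $s^C$, if $\ell=0$;*
2. *between $H_\ell(\lfloor s/C\rfloor)$ and $H_\ell(Cs)$, if $\ell\ge1$;*
3. *between $H_\ell(s-C)$ and $H_\ell(s+C)$, if $\ell\ge2$ and $b_{\mathbf B}>0$.*

*Proof.* By Lemma 3, the number of edges between the platforms never exceeds $H_\ell(O(s))$, or $H_\ell(s+O(1))$ in case 3. By Lemma 4, $E^*(s)$ is at most a fixed polynomial in this bound. Proposition 1 gives $R^*(s)\le E^*(s)/c$. For $\ell=1$ the polynomial only changes $C$, and for $\ell\ge2$ it is absorbed by (3) in Appendix A. This proves the upper bounds.

For the lower bounds, it suffices by Proposition 1 to find networks that migrate entirely and have the required audience. If $\ell=0$, take a star centered at $S$.

If $\ell\ge1$, we use the stocks of Appendix C and the constants $M,N$ of Lemma 5. Since $\kappa-(\ell-1)\delta\ge1$, the sender's stubs can be used in that lemma with $j=\ell-1$. Spend $2M$ of them on a stock of size $2M$. Then apply the lemma $n=\lfloor(s-2M)/N\rfloor$ times, or $n=s-2M$ times if $\ell\ge2$. The final stock has
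$$
MH_{\ell-1}^{(n)}(2)=MH_\ell(n+1)
$$
members, all within distance $K$ of $S$. By (3), the audience is at least $p^KH_\ell(n+1)\ge H_\ell(n-O(1))$. ∎

The rank has a direct interpretation. Distance $\kappa$ is the greatest at which a bounded number of late movers, together with the departures they trigger farther out, can repeatedly multiply the number of edges between the platforms. When $q>0$, a late mover one step closer to the sender can have many friends at that distance, and so iterates the operation. When $q=0$, no mover leaves more than $r_1$ friends behind. The operation can still be iterated by shortening the paths of earlier migrants, but this takes two steps of distance.

### C. Required quality of social interaction

The conditions in [2] specify how large $b_{\mathbf A}$ must be to obtain $\rho_{SE}=0$ on a given network. We now give the condition for all networks of a given audience.

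**Definition 3.** *Fix $\mu,c,p,s$ and $q$, and let $b_{\mathbf B}=qb_{\mathbf A}$. The critical quality $b^*(R)$ is the supremum of the values $b_{\mathbf A}$ for which some $G\in\mathcal G_s$ has $R(G)\ge R$ and $\rho_{SE}(G)>0$.*

For $q\le1$ and $K\ge1$, we have $gp^{K+1}<2-q\le gp^K$. It follows that
$$
g=\Theta(p^{-K}),\qquad \tfrac12p^{k-K}\le r_k\le2p^{k-K-1}\quad(1\le k\le K). \tag{2}
$$
We will use $g(0)=\mu(1-c)/b_{\mathbf A}$ for upper bounds and $g(\beta'/2)=g(0)/2$ for lower bounds. In either case $b_{\mathbf A}=\Theta(p^K)$.

**Proposition 4.** *Fix $\mu,c,p$ and $s\ge1$. As $R\to\infty$,*
$$
b^*(R)=\begin{cases}\Theta\big(p^{\alpha(R)}\big)&\text{for fixed }0<q\le1,\\[2pt] \Theta\big(p^{2\alpha(R)}\big)&\text{for }q=0.\end{cases}
$$
*The lower bounds are attained by networks with one follower and $\rho_{SE}\ge\beta'/2$.*

*Proof.* Write $\eta_j=H_j(3)$. Suppose $R(G)\ge R$ and $\rho_{SE}(G)>0$, and take $g=g(0)$. Proposition 1 and Lemmata 3 and 4 give
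$$
R\le\frac1c\Big(\frac{1+p}{1-p}\Big)^{H_\ell(5^\ell D^6s)},\qquad D=\max\{r_1,2\}.
$$
Definition 2 gives $K-3\le\delta\ell\le K$, so $D\le2p^{-2\ell-3}$ by (2). Using (3), we obtain $R\le H_{\ell+2}(C^{\ell+1})$ for an integer $C$ independent of $b_{\mathbf A}$.

By (4), there is a constant $t\ge2$ with $\eta_{j+t+1}\ge C^{j+1}$ for all $j\ge0$. Hence
$$
R\le H_{\ell+t}(\eta_{\ell+t+1})=\eta_{\ell+t+2}.
$$
Thus $K\ge\delta\ell\ge\delta\alpha(R)-O(1)$, which proves the upper bound.

For the lower bound, let $M$ be the constant of Lemma 5 for the given $q$ and $r=2$. Fix $h$ with $2^h>3M$. Put $j=\alpha(R)+1$ and $K=\delta j+h+4$, and choose $b_{\mathbf A}$ so that $g(\beta'/2)=(2-q)p^{-K}$. These parameters have the stated value of $K$, with $r=2$ and $\kappa-j\delta\ge h+1$.

From one follower, grow a binary tree with $h$ generations. It has $2^h$ unused $(h+1)$-stubs. Spend $3M$ of them on a stock and one on Lemma 5. The result is a stock of size $M\eta_j$. For large $R$, (4) gives $\eta_j\ge2^R$, so the audience is at least $p^K2^R\ge R$. Every user migrates at $\beta'/2$, and $b_{\mathbf A}=\Theta(p^{\delta\alpha(R)})$. ∎

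## IV. Discussion of Model Assumptions

### A. Infinite networks

Lemmata 2–4 concern finite sequences of moves, and their proofs apply to every locally finite graph. Hence, for $b_{\mathbf B}<b_{\mathbf A}$, the adoption process stops after finitely many iterations on every such graph. This removes the acyclicity hypothesis from [2, Prop. 1].

For $b_{\mathbf B}\le b_{\mathbf A}$, the bound on $R(X)$ passes to the limit by monotone convergence, so $U^*_{\mathbf B}<\infty$. Every locally finite network with infinite audience therefore has $\rho_{SE}=0$.

### B. Sympathizers

Suppose users have individual parameters $c_i\in(\mu,1/2)$, as in [2, Sec. VI]. The report is worth at most $\mu$ to any user, so every switch satisfies (1) with $g=\mu/b_{\mathbf A}$. Moreover, $U_{\mathbf B}(\beta)\le R(X_\beta)$ and $U_{\mathbf A}(0)=\mu R(G)$. The proofs of Proposition 2(1) and of the upper bound in Proposition 4 thus apply with $1/\mu$ in place of $1/c$, wherever the sympathizers are placed.

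### C. Distance convention

In several examples of [2], the first user receives the report with probability $1$ rather than $p$. This replaces $g$ by $g/p$ and divides audiences by $p$. Our results apply after these substitutions.

## V. Applications to Prototypical Networks

We now restrict Definition 3 to particular classes, to see which structures cause the slow decay in Proposition 4. The parameters $\mu,c,p,q,s$ remain fixed, and $R\to\infty$.

### A. Bounded-degree networks

Among networks of bounded degree, the regular trees studied in [2] are worst up to a constant factor.

**Proposition 5.** *Let $q<1$, and let $d$ be an integer with $pd>1$. For networks in which every user has at most $d+1$ friends,*
$$
b^*(R)=\Theta(R^{-\gamma}),\qquad\gamma=\frac{\log(1/p)}{\log(pd)}.
$$

*Proof.* Let $L=\#\{k\ge1:r_k\ge1\}=K+O(1)$. At most $sd^{k-1}$ users are at distance $k$ from $S$ in $G$. So there are $O(d^L)$ moves of level at most $L$, each adding at most $d$ edges between the platforms. Every other move reduces the number of such edges, by Lemma 2. Hence $|X_\beta|=O(d^L)$, and
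$$
R(X_\beta)\le\sum_{k=1}^Lsd^{k-1}p^k+p^L|X_\beta|=O((pd)^K).
$$

Conversely, (2) gives $r_k\ge d$ for $k\le K-O(1)$. The $d$-ary tree of that depth migrates entirely and has audience $\Omega((pd)^K)$. Apply Proposition 1 and $b_{\mathbf A}=\Theta(p^K)$. ∎

### B. Tree networks

**Proposition 6.** *Let $q\le1$. For trees of arbitrary degree,*
$$
b^*(R)=\Theta\Big(p^{\sqrt{2\log_{1/p}R}}\Big).
$$

*Proof.* Every move in a tree has $m=1$, so a migrant at distance $k$ has at most $r_k$ children. Put $\Pi=r_1\cdots r_K$. Since $r_k\le1$ for $k>K$, we have $R(X_\beta)\le s\Pi/(1-p)$.

The tree in which each user at distance $k\le K$ has $r_k$ children migrates entirely and has audience at least $p^{K+1}\Pi$. By (2), $\log_{1/p}\Pi=K^2/2+O(K)$. Proposition 1 therefore places the threshold at $K=\sqrt{2\log_{1/p}R}+O(1)$. ∎

### C. Series-parallel networks

A series-parallel network is one of treewidth at most two. Such networks are planar and have average degree below four.

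**Proposition 7.** *Let $0<q\le1$. For series-parallel networks, $b^*(R)=\Theta(p^{\alpha(R)})$.*

*Proof.* Only the lower bound is needed. Take $g=g(\beta'/2)$, and fix $h$ with $M:=2^h\ge2/q$. Any $(K-h)$-stub can be grown into a binary tree with $M$ leaves, each holding one stub.

We define an operation $O_j$. It uses one $(K-h-1-j)$-stub and $Mx$ such leaves, and returns $MH_j(x)$ new leaves. First create a user $v$ joined to the holder of the stub and to all $Mx$ leaves. This user receives at least $qMx+1\ge2x+1$ stubs. If $j=0$, grow $2x$ binary trees from $v$. If $j\ge1$, grow one binary tree from $v$, and use $x$ further stubs of $v$ to apply $O_{j-1}$ successively $x$ times.

Join an auxiliary vertex $z$ to the returned leaves. We claim that the part created by $O_j$ is then a two-terminal series-parallel graph between $v$ and $z$. This holds for any rooted tree whose leaves are joined to $z$, which covers $j=0$. For $j\ge1$, let $v_i$ be the first user of the $i$th call, and put $v_{x+1}=z$. The initial tree forms a series-parallel graph between $v$ and $v_1$. For $i=1,\dots,x$, add the edge $vv_i$ in parallel, and then the $i$th call in series from $v_i$ to $v_{i+1}$. This proves the claim.

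Finally, put $j=\alpha(R)+1$ and choose $b_{\mathbf A}$ so that $K=j+h+2$. For large $R$ we have $r_1\ge4$. A single follower thus has enough stubs to play the role of $v$ in $O_j$ with $x=3$, without any input leaves. The resulting network is series-parallel, migrates entirely, and has audience at least $p^KH_j(3)\ge R$. ∎

### D. Numerical example

Take the default parameters of [2], namely $\mu=0.2$, $c=0.3$, $p=0.9$ and $b_{\mathbf A}-b_{\mathbf B}=0.01$, with $b_{\mathbf B}=0$. For $\beta=1/4$ we get $g=8$, $r_1=7$, $K=13$, $r=2$ and $\kappa=10$. Suppose the sender has one follower.

On a tree, at most $\sum_{k\ge0}r_1\cdots r_k<6\times10^7$ users migrate.

On general networks, Lemma 5 holds with $N=1$ and $M=2$. Six of the follower's seven stubs create a stock of size $3M$, and the seventh turns it into a stock of size $2H_4(3)$. The number $H_4(3)$ is a tower of $65536$ twos. The construction can be stopped at any time. Hence for every $n\le H_4(3)$, some network with $n$ users and one follower migrates entirely and has $\rho_{SE}\ge1/4$.

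## VI. Discussion and Conclusion

In this model, size guarantees regulatory power against a rival of no higher quality, but the size required can exceed any real population. Audience counts alone therefore give little assurance when users value news highly relative to friendship. Bounded degrees or a tree structure give much stronger guarantees. When the rival has positive quality, planarity and low average degree do not.

These are worst-case statements, and the extremal networks are designed around well-connected users who are close to the sender and leave late. We have not determined the degree of the polynomial at rank zero, the constant multiplying $s$ in Proposition 3(2), or the exact growth in $s$ when the two qualities are equal.

## Appendices

### A. The Ackermann hierarchy

On positive integers, $H_j(x)$ is strictly increasing in $x$ and nondecreasing in $j$, with $H_j(1)=2$ and $H_j(2)=4$. The identity $H_{j+1}(x+1)=H_j(H_{j+1}(x))$ gives
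$$
H_j(x+1)\ge2H_j(x)\quad(j\ge1),\qquad H_j(x+1)\ge2^{H_j(x)}\quad(j\ge2). \tag{3}
$$
For $\eta_j=H_j(3)$, it also gives
$$
\eta_{j+2}=H_{j+1}(4)=H_j(\eta_{j+1}),\qquad\text{so}\quad\eta_{j+2}\ge2^{\eta_{j+1}}\quad(j\ge1). \tag{4}
$$

**Lemma 1.** *Let $j,C\ge1$ be integers. Suppose $f$ maps positive integers to positive integers and $f(z)\le H_j(Cz)$ for all $z$. Then $f^{(n)}(y)\le H_{j+1}(n+2Cy)$.*

*Proof.* By (3), $2Cf(z)\le2^CH_j(Cz)\le H_j(Cz+C)\le H_j(2Cz)$. Hence
$$
2Cf^{(n)}(y)\le H_j^{(n)}(2Cy)\le H_j^{(n)}(H_{j+1}(2Cy))=H_{j+1}(n+2Cy).\qquad∎
$$

### B. Lemmata for the upper bounds

Assume $q\le1$. A *state* is a set $X$ reached from $\{S\}$ by moves. The *depth* of $u\in X$ is its distance from $S$ in $G[X]$. Depths never increase as moves are made.

A *boundary edge* joins its *owner* $u\in X$ to a user outside $X$. Its *level* is one plus the depth of $u$. Let $x_k$ be the number of boundary edges of level $k$, with $x_k=0$ for $k\le0$. Put $T=\sum_kx_k$ and $T_k=\sum_{j\ge k}x_j$. We write $\Delta$ for the change caused by a move.

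**Lemma 2.** *A move of level $k$, with $m$ and $a$ as in (1), satisfies*
$$
\Delta x_j=0\ \ (j<k),\qquad\Delta x_k\le-1,\qquad\Delta x_{k+1}\le a,\qquad\Delta T=a-m\le r_k-1.
$$

*Proof.* The move removes $m$ boundary edges, whose smallest level is $k$. It creates $a$ boundary edges of level $k+1$. A surviving edge changes level only if its owner gains a shorter path through the mover. The owner's new depth is then at least $k+1$, so the edge's level falls to a value of at least $k+2$. Finally, $q\le1$ gives $a\le\lfloor qm+gp^k\rfloor\le r_k+m-1$. ∎

**Lemma 3.** *Let $D=\max\{r_1,2\}$. Every state of a network with at most $s$ followers has*
$$
T\le H_\ell(5^\ell D^6s).
$$
*If $q>0$ and $\ell\ge2$, then also $T\le H_\ell(s+C)$, where $C$ depends only on $\ell$ and $D$.*

*Proof.* If $K=0$, Lemma 2 gives $T\le s$. So let $K\ge1$, and hence $2\le r\le D$.

For an integer $k$, a *$k$-run* is a possibly empty sequence of moves of levels at least $k$, starting from a state. By Lemma 2, $T-T_k$ is constant along a $k$-run. For an integer $y\ge1$, let $W_k(y)-y$ be the supremum of the increase of $T$ over all networks and all $k$-runs that start with $T_k\le y$.

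*Step 1: moves beyond level $\kappa$ give only linear growth.* Put
$$
P=T+(r-1)x_K+w_1x_{K-1}+w_2x_{K-2},\qquad w_1=r(D+1),\quad w_2=D(w_1+1).
$$
We check that no move of level $k>\kappa$ increases $P$.

- If $k>K$, then $\Delta T\le0$ and the other terms are unchanged.
- If $k=K$, then $\Delta T\le r-1$ and $\Delta x_K\le-1$.
- If $k=K-1$, then $qr\le1$ by Definition 2. Since $gp^k<D+1$,
$$
\Delta P\le ra-m-w_1\le(qr-1)m+rgp^k-w_1\le0.
$$
- If $k=K-2$, then $q=0$ and $r=2$, so $a\le D$. An edge can newly acquire level $K$ only if its owner $u$ is a friend of the mover and previously had depth at least $K$. The move of $u$ itself then had level at least $K$, so $u$ owned at most two boundary edges. The present move removes one of them. Thus $\Delta x_K\le m$, and
$$
\Delta P\le(a-m)+m+w_1a-w_2\le0.
$$

Along a $(\kappa+1)$-run, the counts $x_j$ with $j\le\kappa$ are constant. If the run starts with $T_{\kappa+1}\le y$, then $T$ therefore increases by at most $w_2y$. Since $1+w_2\le2D^3$,
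$$
W_{\kappa+1}(y)\le H_0(D^3y). \tag{5}
$$

*Step 2: recursion.* Consider a $k$-run starting with $T_k\le y$, and let $x_k,x_{k+1}$ be the initial counts. By Lemma 2, the run has at most $x_k$ moves of level $k$. If $q=0$, each of them has $a\le D$, so there are at most $x_{k+1}+Dx_k$ moves of level $k+1$. For either value of $\delta$, at most $(D+1)y$ moves have level below $k+\delta$.

Each such move increases $T$ by less than $D$. Together they split the run into at most $(D+2)y$ pieces, each a $(k+\delta)$-run. Hence
$$
W_k(y)\le f^{((D+2)y)}(y),\qquad f(z)=W_{k+\delta}(z)+D. \tag{6}
$$

*Step 3: solving the recursion.* Let $C_0=D^3$ and $C_j=5^jD^6$ for $j\ge1$. We show by induction that
$$
W_{\kappa+1-j\delta}(y)\le H_j(C_jy). \tag{7}
$$
The case $j=0$ is (5). Assume (7) for $j$, and apply (6) with $k=\kappa+1-(j+1)\delta$. Then $f(z)\le H_j(2C_jz)$, and $f$ is iterated at most $C_jy$ times. For $j=0$, the result is at most $(4C_0)^{C_0y}y\le H_1(5C_0^2y)$. For $j\ge1$, Lemma 1 bounds it by $H_{j+1}(5C_jy)$. This proves (7).

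Since $\kappa+1-\ell\delta\le1$, every sequence of moves is a $(\kappa+1-\ell\delta)$-run. Initially $T\le s$, and the first assertion follows.

Now let $q>0$ and $\ell\ge2$, so $\kappa=\ell$. By (7), the function $f=W_2+D$ satisfies $f(z)\le H_{\ell-1}(2C_{\ell-1}z)$. Initially $T_2=0$. There are at most $s$ moves of level $1$. Each removes exactly one edge of level $1$, and so increases $T_2$ by at most $D$. Lemma 1 gives
$$
T_2\le f^{(s+1)}(1)\le H_\ell(s+1+4C_{\ell-1}).
$$
The second assertion follows from $T\le s+T_2$ and (3). ∎

**Lemma 4.** *Suppose $T\le\bar T$ throughout a sequence of moves from $\{S\}$ to $X$. Then*
$$
R(X)\le\Big(\frac{1+p}{1-p}\Big)^{\bar T}.
$$
*If $q<1$, then also $|X|\le(\bar T+1)^{L+1}$, where $L=\#\{k\ge1:r_k\ge1\}<\infty$.*

*Proof.* For the first bound we use a path-deletion induction familiar from the study of linear layouts of trees. Let $\theta=(1+p)/(1-p)$. Suppose the vertices of a rooted tree are placed on a line so that at most $t$ edges cross each gap. We claim that $\sum_vp^{\operatorname{depth}(v)}\le\theta^t$.

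For $t=0$, the tree is a single vertex. Otherwise delete the edges of the paths from the root to the leftmost and rightmost vertices. These paths together cross every gap, so each remaining component has at most $t-1$ edges over any gap. Each component is rooted at a vertex of the two paths. These vertices have total weight at most $1+2\sum_{k\ge1}p^k=\theta$, and the claim follows by induction.

Apply the claim to a shortest-path tree of $G[X]$ rooted at $S$, with vertices placed in the order of their moves. The edges crossing a gap are boundary edges of the corresponding state, so we may take $t=\bar T$.

For the second bound, Lemma 2 shows that every move strictly decreases $(x_1,\dots,x_L,T)$ in lexicographic order. This vector takes at most $(\bar T+1)^{L+1}$ values. ∎

### C. Lemma for the lower bounds

We use the procedure of Section II-C, with $q\le1$ and $\kappa\ge1$. A $K$-stub can be spent on a new user holding $r$ stubs. A *stock* is a set of such users whose stubs are all unused. Surplus members may be dropped from a stock at any time.

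Given a $k$-stub held outside the stock, with $k\le K$, we may create a *hub*. This is a new user joined to the holder of that stub and to $x$ members of the stock. Creating it has two effects.

- **(a)** The hub receives at least $\lfloor qx+2\rfloor\ge qx$ stubs, and they are $(k+1)$-stubs.
- **(b)** The remaining stubs of those $x$ members become $(k+2)$-stubs.

**Lemma 5.** *There are positive integers $M,N$, depending only on $q$ and $r$, with the following property. Let $j\ge0$ satisfy $\kappa-j\delta\ge1$, and let $x\ge1$ be an integer. A stock of size $Mx$ can be turned into a stock of size $MH_j(x)$ using at most $N$ $(\kappa-j\delta)$-stubs held outside it. If $j\ge1$ and $x\ge2$, one such stub suffices.*

*Proof.* We first use $\kappa$-stubs to multiply the size $n$ of a stock by a fixed factor greater than one.

- If $\kappa=K-1$, create $r$ hubs, each joined to all $n$ members. By (a), they hold at least $qrn$ $K$-stubs. Here $qr>1$.
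- If $\kappa=K-2$, create one hub joined to all members. By (a) and (b), at least $(q+r-1)n$ $K$-stubs are available. Here $q+r-1>1$.
- If $\kappa=K-3$, create one hub joined to all members. By (b), there are $n$ $(K-1)$-stubs. Spend each on a user holding two $K$-stubs, for a total of $2n$.

In each case, spend the $K$-stubs on a new stock. By repetition, some number $N=N(q,r)$ of $\kappa$-stubs doubles any stock. This proves the assertion for $j=0$. It also proves it for $x=1$ and every $j$, since $H_j(1)=2$.

Put $\varepsilon=q$ if $q>0$ and $\varepsilon=1$ if $q=0$, and let $M=\lceil2N/\varepsilon\rceil$. Let $j\ge1$ and $x\ge2$, and assume the assertion for $j-1$. Spend one $(\kappa-j\delta)$-stub on a hub joined to $M(x-1)$ members, and drop these members from the stock. By (a) if $q>0$, and by (b) if $q=0$, we obtain at least
$$
\varepsilon M(x-1)\ge Nx
$$
$(\kappa-(j-1)\delta)$-stubs. All are held outside the remaining stock, which has size $M$. Applying the assertion for $j-1$ successively $x$ times gives a stock of size $MH_{j-1}^{(x)}(1)=MH_j(x)$. ∎
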